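# Global Maximum Likelihood Learning of Separated Plackett-Luce Mixtures at Any Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett-Luce (PL) models are usually fitted with the EM algorithm, yet it has not been known whether EM reaches the maximum likelihood estimate (MLE) or how accurate its output is. The available theory covers only an initialization step, needs a separation that grows with the number of items $n$, and degrades exponentially with the range of the utilities. We give an end-to-end analysis without these limitations. For a separated mixture, a polynomial-time initialization followed by ordinary EM converges linearly to the global MLE from $n\,\mathrm{polylog}(n)$ rankings. The limit is as accurate as the MLE computed from the true labels, including the leading constant, and its classification error has the Bayes exponent. The required separation does not grow with $n$. The range of the utilities is unrestricted, since only gaps between neighboring utilities enter the constants. We also identify a basin of attraction whose radius is proportional to the separation. The main tool is a new concentration inequality for the PL score.

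## 1 Introduction

Rankings collected from voters, customers or annotators rarely reflect a single taste. The standard model for one taste is the Plackett-Luce (PL) model (Luce 1959; Plackett 1975). Item $i\in[n]$ has a utility $\theta_i$ and a weight $w_i=e^{\theta_i}$. A ranking $\pi$ is built from the top by choosing from the menus $R_s=\{\pi_s,\dots,\pi_n\}$:
$$P_\theta(\pi)=\prod_{s=1}^n p_{R_s}(\pi_s),\qquad p_R(j)=\frac{w_j}{w(R)},\qquad w(R)=\sum_{i\in R}w_i .$$
Several tastes are modeled by a mixture, whose log-likelihood is no longer concave.

Nguyen and Zhang (2023) proposed to fit such mixtures by spectral initialization followed by exact EM. They left two questions open: to describe the basin of attraction of EM, and to handle components that differ on a bounded number of items. We answer both, and show that this approach finds the global MLE.

**Problem Description.** We observe $m\ge3$ independent rankings $\pi_1,\dots,\pi_m$. Ranking $l$ has a hidden label $z_l$, equal to $k\in[K]$ with probability $\beta_k^*$, and is then drawn from $P_k=P_{\theta^{*k}}$. The number $K\ge2$ is known, and $\beta_{\min}=\min_k\beta_k^*$. A candidate parameter is $\eta=(\beta,\theta^1,\dots,\theta^K)$, with components $Q_k=P_{\theta^k}$. Utilities are taken modulo constants.

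Let $g_\theta=\nabla\log P_\theta$ be the score and $I_\theta$ the Fisher information. Put $\|h\|_\theta^2=h^\top I_\theta h$ and $\|\cdot\|_k=\|\cdot\|_{\theta^{*k}}$. Our error metric is
$$\mathrm{dist}(\eta,\eta')=\max_k\max\big\{|\beta_k-\beta'_k|,\ \|\theta^k-\theta'^k\|_k\big\}.$$

The *dynamic range* is $\kappa=\max_{k,i,j}|\theta_i^{*k}-\theta_j^{*k}|$. We replace it by a local quantity. With the weights in increasing order, the *gap* of $\theta$ is
$$\Gamma(\theta)=\max_{2\le i\le n}\frac{w_{(1)}+\dots+w_{(i)}}{w_{(1)}+\dots+w_{(i-1)}}\ \ge 2 .$$
If consecutive sorted utilities differ by at most $x$, then $\Gamma(\theta)\le1+e^x$. The weights $1/i$ and $2^i$ both have gap at most $3$, although $e^\kappa$ equals $n$ and $2^{n-1}$. Some dependence on the gap is unavoidable. For $n=2$ the weaker item wins with probability $1/\Gamma$, and no MLE exists until it has won.

We use two measures of separation:
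$$\mathrm{sep}=\min_{k\ne k'}\log\frac1{1-\mathrm{TV}(P_k,P_{k'})},\qquad \Delta^2=\min_{k\ne k'}\sum_{i<j}\nu_{ij}\big(P_k(i\succ j)-P_{k'}(i\succ j)\big)^2 .$$
Here $\nu_{ij}$ is $1/n$ plus the probability that $i$ and $j$ are adjacent in a ranking from the mixture. Every classifier errs with probability at least $\beta_{\min}e^{-\mathrm{sep}}$, so accurate clustering requires $\mathrm{sep}$ to be large. We always have $\mathrm{sep}\ge\Delta^2/6$, and for bounded $\kappa$ the two measures have the same order when large (Lemma C.1).

**Prior Works.** Gormley and Murphy (2008) fitted PL mixtures by EM, and Zhao, Piech and Xia (2016) studied identifiability. These mixtures are now also used in language model alignment (Li et al. 2026). Shah and Song (2018) analyzed spectral clustering of rankings embedded as pairwise comparisons.

The closest result is that of Nguyen and Zhang (2023). They bound the error of spectral initialization when the components have independent Gaussian utilities on $L$ items and agree elsewhere. Their theorem needs $L\ge e^{C\sqrt{\log n}}$, loses a factor $e^{C\sqrt{\log n}}$, and does not cover the EM iterates. We know of no earlier finite sample guarantee for EM on PL mixtures. Even for one PL model, the standard risk bounds are exponential in $\kappa$ (Hajek, Oh and Xu 2014; Seshadri, Ragain and Ugander 2020).

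Balakrishnan, Wainwright and Yu (2017) analyze EM by comparing it with its population version, and we start from their scheme. Kwon and Caramanis (2020) obtained a basin proportional to the separation for spherical Gaussians, using fresh samples at each step. Dhawan, Mao and Pananjady (2023) treat mixtures of pairwise differences with Gaussian noise. For PL models with unbounded utilities, the necessary concentration bounds were missing.

**Our Contributions.** With constants that depend only on the gap, the mixing weights and a tolerance, we prove that

- Spectral EM converges linearly to the *global MLE* from $n\,\mathrm{polylog}(n)$ rankings, at a separation independent of $n$ (Theorem 4);
- EM, without sample splitting, has a *basin of attraction* of Rényi radius $\mathrm{sep}/12$, and its limit matches the labeled MLE and the Bayes exponent (Theorem 3);
- One PL model can be learned in polynomial time from adversarially corrupted rankings, with an error free of $n$ and $\kappa$ (Theorem 1);
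- The PL score is sub-exponential in the Fisher norm, uniformly in $n$ and $\kappa$ (Theorem 6).

## 2 The Spectral EM Algorithm

We keep the design of Nguyen and Zhang: cluster, estimate within each cluster, and refine. Section 2.1 describes the first two stages and Section 2.2 the third.

### 2.1 Spectral Initialization

We write $S\succ i$ when some item of $S$ precedes $i$, and $\hat f$ for empirical frequencies.

> **Algorithm 1: Spectral Clustering with Adjacency Weights**
>
> **Input:** $m$ rankings and $K$. **Output:** $K$ clusters.
>
> 1. Let $\hat\nu_{ij}$ be $1/n$ plus the fraction of the first $\lfloor m/2\rfloor$ rankings in which $i,j$ are adjacent.
> 2. Embed each remaining ranking as the row $\big(\hat\nu_{ij}^{1/2}\,\mathbf 1[i\succ j]\big)_{i<j}$ of a matrix $X$.
> 3. Run a constant-factor approximation to $K$-means (Kanungo et al. 2004) on the rows of the best rank-$K$ approximation of $X$.

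> **Algorithm 2: Robust Parameter Estimation**
>
> **Input:** Rankings, a gap bound $\Gamma$ and a corruption level $\alpha$. **Output:** Utilities $\vartheta$.
>
> 1. Repeatedly remove an item that precedes each other remaining item with frequency at least $0.45$. Name the items $n,n-1,\dots,1$ in order of removal. Set $\vartheta_1=0$.
> 2. For $i=2,\dots,n$:
>    - 2.1. Let $S$ be the shortest prefix of $[i-1]$ with $\hat f(S\succ i)\ge1/3$, or $S=[i-1]$ if there is none. Set $e^{\vartheta_i}=\big(1/\hat f(S\succ i)-1\big)\sum_{j\in S}e^{\vartheta_j}$. Round $\vartheta_1,\dots,\vartheta_i$ to multiples of $\alpha/n$.
>    - 2.2. By simulation, compute $\tilde I$ with $(1-\alpha)I_\vartheta\preceq\tilde I\preceq(1+\alpha)I_\vartheta$.
>    - 2.3. Restrict the rankings to $[i]$. Compute a robust mean $y$ of the vectors $\tilde I^{-1/2}g_\vartheta(\pi_l)$, using Fact 2 in Appendix A. Replace $\vartheta$ by $\vartheta+\tilde I^{-1/2}y$.

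**Remarks.** The adjacency weights matter when utilities are spread out. Take two equally likely components, with $\theta_i=i$ in one and with $L$ disjoint pairs of neighbors exchanged in the other. The uniform weights contribute $O(L/n)$ to $\Delta^2$, while the adjacency weights contribute order $L$.

**Intuition behind Algorithm 2.** When the range is large, a few misplaced rankings can move the MLE of a cluster very far. A robust Newton step resists them, but works only near the truth. We therefore add items one at a time. Adding an item inflates the error by a factor independent of $n$, and the Newton step undoes the inflation. Robust estimation of gradients is due to Prasad et al. (2020). Liu and Moitra (2023) use repeated robust mean estimation to learn Mallows models.

### 2.2 Iterative Refinement via EM

> **Algorithm 3: Spectral EM**
>
> **Input:** $m$ rankings, $K$ and $\Gamma$. **Output:** Iterates $\eta^{(t)}$.
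>
> 1. Run Algorithm 1. Run Algorithm 2 on each cluster with $\alpha=\Gamma^{-C_1}$, for a large absolute constant $C_1$. Let $\eta^{(0)}$ consist of these utilities and uniform mixing weights.
> 2. Repeat the update $\eta\mapsto\eta^+$ on all $m$ rankings:
>    - 2.1. E-step: $q_\eta^k(\pi)=\beta_kQ_k(\pi)/\sum_j\beta_jQ_j(\pi)$.
>    - 2.2. M-step: $\beta_k^+=\frac1m\sum_lq^k_\eta(\pi_l)$ and $\theta^{k+}=\arg\max_\theta\sum_lq^k_\eta(\pi_l)\log P_\theta(\pi_l)$.

The initialization takes time polynomial in $m$, $n$, $K$ and $\Gamma$. Each M-step consists of $K$ concave maximizations, which we treat as exact. Nguyen and Zhang solve them by weighted Luce spectral ranking, but our results do not depend on the solver.

## 3 Theoretical Analysis

Section 3.1 treats the initialization, Section 3.2 treats EM, and Section 3.3 states the inequality behind both. All proofs are in the appendix.

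Fix $\varepsilon\in(0,1/2)$ and $\Gamma\ge\max_k\Gamma(\theta^{*k})$, and put $\Lambda=\Gamma/(\varepsilon\beta_{\min})$. For a sufficiently large absolute constant $C$, our conditions are
$$m\ge n(\Lambda\log m)^C,\tag{S}$$
$$\Delta^2\ge\Gamma^CK/\beta_{\min}+C\log(1/\varepsilon),\tag{P}$$
$$\mathrm{sep}\ge C\log\Lambda.\tag{O}$$
The pairwise condition (P), with a large enough constant, implies the overlap condition (O). Let $\mathrm D_2(P\|Q)=\log\sum_\pi P(\pi)^2/Q(\pi)$ be the Rényi divergence. The *basin* is
$$\mathcal B=\Big\{\eta:\ \beta_k\ge\tfrac12\beta_{\min},\ \ \max\{\mathrm D_2(P_k\|Q_k),\mathrm D_2(Q_k\|P_k)\}\le\tfrac1{12}\mathrm{sep}\ \text{ for all }k\Big\}.$$
The divergence requirement holds, for instance, if $\|\theta^k-\theta^{*k}\|_\infty\le1/2$ and $\|\theta^k-\theta^{*k}\|_2^2\le\mathrm{sep}/36$.

### 3.1 Spectral Initialization

**Theorem 1.** *Let $\Gamma(\theta)\le\Gamma$, $\alpha\le\Gamma^{-C}$, $\zeta\in(0,1)$ and $N\ge C\alpha^{-2}n\log(n/(\alpha\zeta))$. Draw $N$ rankings from $P_\theta$. Let an adversary who sees them delete at most $\alpha N$ rankings and insert at most $\alpha N$. Algorithm 2 runs in time polynomial in $N$, and with probability at least $1-\zeta$ its output satisfies $\|\vartheta-\theta\|_\theta\le C\sqrt{\Gamma\alpha}$.*

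An imperfect cluster is such a corrupted sample. This leads to the guarantee for the initialization.

**Theorem 2.** *Assume (S) and (P). With probability at least $1-\varepsilon$, we have $\eta^{(0)}\in\mathcal B$ after relabeling. If $\Gamma\ge1+e^\kappa$, the same holds when Algorithm 2 is replaced by the least squares estimator of Nguyen and Zhang, $\vartheta_i=\frac1n\sum_{j\ne i}\mathrm{logit}\,\hat f(i\succ j)$.*

### 3.2 Iterative Refinement via EM

**The Basin of Attraction.** Let $\eta^{\rm lab}$ be the MLE computed from the true labels. Let $\mathcal R(\eta)$ be the probability that $\arg\max_kq_\eta^k$ mislabels a fresh ranking. Then $\mathcal R^*=\mathcal R(\eta^*)$ is the Bayes error.

**Theorem 3.** *Assume (S) and (O). On an event $\mathcal E$ of probability at least $1-\varepsilon$, EM has a unique fixed point $\hat\eta$ in $\mathcal B$, and the following hold.*

*(a) From every starting point in $\mathcal B$, $\mathrm{dist}(\eta^{(t)},\hat\eta)\le m2^{-t}$ for all $t\ge1$.*

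*(b) We have $\mathrm{dist}(\hat\eta,\eta^{\rm lab})\le\varepsilon\sqrt{n/m}$. Moreover, for each $k$,*
$$\mathbb E\big[\mathrm{KL}(P_k\|P_{\hat\theta^k})\,\mathbf 1_{\mathcal E}\big]\le(1+\varepsilon)\frac{n-1}{2m\beta_k^*}.$$

*(c) We have $\mathcal R(\hat\eta)\le\mathcal R^*(2/\mathcal R^*)^a$, where $a=\sqrt{\Lambda^Cn/m}$.*

The quantity $(n-1)/(2m\beta_k^*)$ is the asymptotically efficient risk when the labels are known, so the leading constant in (b) is optimal. Since $a\to0$ under (S), part (c) gives the Bayes exponent of each individual mixture.

The starting point may depend on the data. Hence, by Theorem 1, any clustering with a fraction $\Gamma^{-C}$ of errors in each class can be refined to $\hat\eta$, without assuming (P).

**Convergence to the Global MLE.** Our main theorem identifies the fixed point.

**Theorem 4.** *Assume (S) and (P). With probability at least $1-3\varepsilon$, the likelihood over all mixtures of $K$ PL models has a unique maximizer up to relabeling. This maximizer is the point $\hat\eta$ of Theorem 3. After relabeling, the iterates of Algorithm 3 satisfy*
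$$\mathrm{dist}(\eta^{(t)},\hat\eta)\le m2^{-t}\qquad\text{for all }t\ge1.$$

No constraint or penalty is placed on the competing mixtures. For the generative model of Nguyen and Zhang we obtain the following.

**Corollary 5.** *Let the mixing weights be uniform. Let the $\theta_i^{*k}$ be independent $N(0,1)$ variables for $i\le L$, and zero for $i>L$. Suppose that*
$$L\ge CK^3/\varepsilon,\qquad m\ge n\,(K\varepsilon^{-1}\log m)^Ce^{C\sqrt{\log L}}.$$
*With probability at least $1-\varepsilon$ over the utilities, Theorems 3 and 4 apply, with either estimator of Theorem 2.*

Thus a number of informative items independent of $n$ suffices.

### 3.3 Concentration of the Score

Write $\|Y\|_{\psi_1}$ for the least $\sigma$ with $\mathbb Ee^{|Y|/\sigma}\le2$. Define the remainder $\Phi_h$ by
$$\log(P_{\theta+h}/P_\theta)=\langle h,g_\theta\rangle-\Phi_h .$$

**Theorem 6.** *Let $\Gamma(\theta)\le\Gamma$ and $h\in\mathbb R^n$, and put $\mathrm{KL}=\mathrm{KL}(P_\theta\|P_{\theta+h})$. Under $P_\theta$,*
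$$\|\langle h,g_\theta\rangle\|_{\psi_1}\le C\sqrt\Gamma\,\|h\|_\theta .$$
*The remainder is nonnegative, has mean $\mathrm{KL}$, and satisfies $\mathbb E\Phi_h^p\le p!\,\mathrm{KL}^p$ for integers $p\ge1$. If $\|h\|_\theta\le1/(24\sqrt\Gamma)$, then $\mathrm{KL}\le C\|h\|_\theta^2$.*

Earlier analyses compare $I_\theta$ with the information of the uniform model, which costs a factor $e^{O(\kappa)}$. We avoid that comparison. The proof shows that a large jump of the score forces many slightly smaller discrepancies between sets of items, so large jumps must be exponentially rare.

## 4 Conclusion

For separated PL mixtures, spectral EM finds the global MLE from a nearly linear number of rankings and loses essentially nothing to the missing labels. We have not optimized the exponents in our conditions. When the range is large, $\Delta^2$ can be much smaller than $\mathrm{sep}$, and it remains open whether an initialization polynomial in both $n$ and $K$ exists under a condition on $\mathrm{sep}$ alone. Partial rankings are another natural direction.

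# Appendix

## A Preliminaries

### A.1 Notation and Cited Results

The letters $C,c$ denote positive absolute constants that may change from line to line. Information matrices are inverted on the sum-zero subspace. We use the inequalities of Hoeffding, Chernoff and Bernstein, and the norm bound for matrices with independent bounded entries, as in Vershynin (2018). We need three further results.

**Fact 1** (from Theorem 1.4 of Diakonikolas, Kane and Pensia 2020). Let $\alpha\le c$. Draw $N\ge C\alpha^{-1}n\log n$ independent vectors in dimension at most $n$ from a law with covariance $\preceq\sigma^2\mathrm{Id}$. With probability at least $1-e^{-\alpha N}$, some subset of at least $(1-C\alpha)N$ of them has covariance $\preceq C\sigma^2\mathrm{Id}$ and mean within $C\sigma\sqrt\alpha$ of the true mean.

**Fact 2** (Steinhardt, Charikar and Valiant 2018). Suppose a set of vectors has a subset of relative size at least $1-\alpha\ge3/4$ with covariance $\preceq\sigma^2\mathrm{Id}$. A polynomial-time algorithm finds the mean of that subset to within $C\sigma\sqrt\alpha$.

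**Fact 3** (Tropp 2011, Section 2). Let $X_s$ be a finite adapted sequence of bounded symmetric matrices of order at most $n$. Let $V_s\succeq\log\mathbb E[e^{X_s}\mid\text{past}]$ be predictable. Then $\mathbb E\,\mathrm{tr}\exp\big(\sum_s(X_s-V_s)\big)\le n$.

### A.2 The Exponential Race

Let $T_i$ be independent exponential times with rates $w_i$. Sorting them produces $P_\theta$. Hence the restriction of a ranking to a set of items is PL, and restrictions to disjoint sets are independent. Given the first $s-1$ choices, the rest of the ranking is PL on $R_s$.

Let $A_t=\{i:T_i>t\}$. This process stays in a state $R$ for mean time $1/w(R)$. So for any set function with $f(\emptyset)=0$,
$$\mathbb E\sum_s\frac{f(R_s)}{w(R_s)}=\int_0^\infty\mathbb Ef(A_t)\,dt.\tag{1}$$

Passing to a function of the data cannot increase the Fisher information or any of our divergences. Applying this to the times $T_i$ gives $\|h\|_\theta\le\|h\|_2$. For $\|h\|_\infty\le1/2$ it also gives
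$$\mathrm D_2(P_\theta\|P_{\theta+h})\le-\sum_i\log\big(1-(e^{h_i}-1)^2\big)\le3\|h\|_2^2.\tag{2}$$

Adding the lightest missing item to a nonempty proper set $S$ multiplies its weight by at most $\Gamma(\theta)$. Indeed, $S$ contains all items earlier in the sorted order, and if there are none, the factor is at most $2$. Equality holds for some prefix of the sorted items, so
$$1/\Gamma(\theta)=\min_S\max_{j\notin S}P_\theta(S\succ j).\tag{3}$$

For $h\in\mathbb R^n$, put $\bar h(R)=\sum_{j\in R}p_R(j)h_j$ and $V(R)=\sum_{j\in R}w_j(h_j-\bar h(R))^2$.

**Lemma A.1.** *Let $\Gamma(\theta)\le\Gamma$, $\emptyset\ne E\subseteq R$ and $j\in R$. Then*
$$w(E)\big(\bar h(E)-\bar h(R)\big)^2\le V(R)\le w(R)\|h\|_\theta^2,\tag{4}$$
$$|h_j-\bar h(R)|\le C\sqrt\Gamma\,\log\!\big(e/p_R(j)\big)\,\|h\|_\theta,\tag{5}$$
$$\max_{i,j}|h_i-h_j|\le Cn\Gamma\|h\|_\theta.\tag{6}$$

*Proof.* The first inequality in (4) is Jensen's. The second holds because $V(R)/w(R)$ is the information in the top choice from $R$, which is a function of the ranking.

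For (5), start from $\{j\}$. While the current set weighs less than $w(R)/2$, add lightest missing items until its weight has doubled. Each round multiplies the weight by a factor in $[2,2\Gamma]$, so there are at most $\log_2(1/p_R(j))$ rounds. By (4), each moves the average by at most $\sqrt{2\Gamma}\|h\|_\theta$. The final set has weight between $w(R)/2$ and $\Gamma w(R)$. Compare both it and $R$ with their union, using (4) again.

For (6), use (5) and $p_{[n]}(j)\ge\Gamma^{-n}$. ∎

## B Concentration of the Score

### B.1 Proof of Theorem 6

The score is a martingale, $\langle h,g_\theta\rangle=\sum_sd_s$, with jumps $d_s=h_{\pi_s}-\bar h(R_s)$. The remainder is $\Phi_h=\sum_s\varphi(R_s)$, where
$$\varphi(R)=\log\sum_{j\in R}p_R(j)e^{h_j-\bar h(R)}\ge0.$$

**The remainder.** Its mean is $\mathrm{KL}$ because the score is centered. Given the first $s-1$ choices, the mean of $\sum_{s'\ge s}\varphi(R_{s'})$ is the divergence between the two models restricted to $R_s$, which is at most $\mathrm{KL}$. We now use Khasminskii's argument. We have
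$$\Phi_h^p\le p!\sum_{s_1\le\dots\le s_p}\varphi(R_{s_1})\cdots\varphi(R_{s_p}).$$
Taking conditional expectations from the last index to the first gives $\mathbb E\Phi_h^p\le p!\,\mathrm{KL}^p$.

**The jumps.** Normalize $\|h\|_\theta=1$. By (1), $\mathbb E\sum_sd_s^2=\int\mathbb EV(A_t)\,dt=1$.

For $x,y>0$, say that $R$ has an *$(x,y)$-discrepancy* if it contains sets $E,F$, not necessarily disjoint, with
$$w(E)\ge y,\qquad w(F)\ge y,\qquad\bar h(E)-\bar h(F)\ge x.$$
Supersets inherit this property. Let $\Psi_x(R)$ be the largest such $y$, or zero if there is none. Let $\tau(x,y)$ be the first time at which $A_t$ has no $(x,y)$-discrepancy. Define the nonincreasing function
$$J(x)=\int_0^\infty\mathbb E\Psi_x(A_t)\,dt=\int_0^\infty\mathbb E\tau(x,y)\,dy.$$
By (4), $\Psi_x\le4V/x^2$. Since $\tau$ is nonincreasing in $y$,
$$y\,\mathbb E\tau(x,y)\le J(x)\le4/x^2.\tag{7}$$

Put $x_0=6\sqrt\Gamma$. We claim that for $x\ge2x_0$,
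$$\mathbb E\tau(x-x_0,4y)\ge\tfrac12\,\mathbb E\tau(x,y).\tag{8}$$
We may assume $y\ge\min_iw_i$, since raising $y$ to this value preserves the right side and cannot increase the left. We may also assume $4y\le w([n])$, since otherwise (4) makes the right side zero.

Let $S$ be the shortest prefix of the items, sorted by increasing weight, with $w(S)\ge4y$. Then $w(S)\le4\Gamma y$. By (4), replacing $E,F$ with $E\cup S,F\cup S$ moves each average by at most $\sqrt{1+4\Gamma}\le x_0/2$. Writing $\tau=\tau(x,y)$ and $T_S=\min_{i\in S}T_i$, we conclude that
$$\tau(x-x_0,4y)\ge\min(\tau,T_S).$$

The process $\mathbf 1[T_S\le t]-w(S)\min(t,T_S)$ is a uniformly integrable martingale. Optional stopping and (7) give
$$\mathbb P(T_S\le\tau)\le w(S)\,\mathbb E\tau\le16\Gamma/x^2\le\tfrac12 .$$
At time $T_S$ the race restarts from a subset of $[n]$, so the remaining lifetime of the discrepancy has mean at most $\mathbb E\tau$. This is the "new better than used" property of monotone systems (Barlow and Proschan 1975). Hence $\mathbb E(\tau-T_S)_+\le\frac12\mathbb E\tau$, which proves (8).

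Integrating (8) over $y$ yields $J(x-x_0)\ge2J(x)$. Together with (7), this gives $J(x)\le16x_0^{-2}2^{-x/x_0}$ for $x\ge x_0$.

Taking $E=\{j\in R:h_j-\bar h(R)\ge x\}$ and $F=R$ shows that $w(E)\le\Psi_x(R)$. Negative deviations are symmetric. By (1),
$$\mathbb E\,\#\{s:|d_s|\ge x\}\le2J(x)\le32x_0^{-2}2^{-x/x_0}\qquad(x\ge x_0).\tag{9}$$

**Exponential moments.** For $|\lambda|\le1/(4x_0)$,
$$\mathrm{KL}(P_\theta\|P_{\theta+\lambda h})\le\mathbb E\sum_s(e^{\lambda d_s}-1-\lambda d_s)\le\lambda^2\,\mathbb E\sum_sd_s^2e^{|\lambda d_s|}\le C\lambda^2 .$$
In the last step, jumps smaller than $x_0$ contribute at most $e^{1/4}$ to the expectation. By (9), those in $[ix_0,(i+1)x_0)$ contribute at most $32(i+1)^2e^{(i+1)/4}2^{-i}$, which is summable. This proves the last assertion of the theorem.

For $|\lambda|=c/x_0$ the divergence is at most $1/2$, so $\mathbb Ee^{\Phi_{\lambda h}}\le2$. By Cauchy-Schwarz,
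$$\mathbb Ee^{\lambda\langle h,g_\theta\rangle/2}=\mathbb E\big[(P_{\theta+\lambda h}/P_\theta)^{1/2}e^{\Phi_{\lambda h}/2}\big]\le\sqrt2 .$$
Using both signs of $\lambda$ gives the $\psi_1$ bound. ∎

### B.2 Local Geometry

**Lemma B.1.** *Let $\Gamma(\theta)\le\Gamma$, $P=P_\theta$, $Q=P_{\theta+h}$, $Z=\log(Q/P)$ and $\delta=\|h\|_\theta$. Then*
$$\mathrm{TV}(P,Q)\ge c\,\Gamma^{-2}\min(1,\delta).\tag{10}$$
*If $\delta\le\Gamma^{-C}$, the following also hold.*

*(a) Under $P$, $\|Z\|_{\psi_1}\le C\sqrt\Gamma\delta$ and $\|e^Z-1-\langle h,g_\theta\rangle\|_{L^2}\le C\Gamma\delta^2$.*

*(b) $\mathrm{KL}(P\|Q)=\frac12\delta^2(1+O(\Gamma^{3/2}\delta))$.*

*(c) Both $\chi^2$ divergences are at most $C\Gamma\delta^2\le1$. The $\psi_1$ norms under $P$ and $Q$ agree within a factor $2$.*

*(d) $\Gamma(\theta+h)\le2\Gamma$, and $\|v\|_{\theta+h}=(1+O(\Gamma^{3/2}\sqrt\delta))\|v\|_\theta$ for all $v$.*

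*Proof.* The variable $Y=\langle h,g_\theta\rangle/\delta$ has mean zero, variance one and fourth moment at most $C\Gamma^2$. Hölder's inequality gives $\mathbb EY_-=\frac12\mathbb E|Y|\ge c/\Gamma$. Cauchy-Schwarz gives $(\mathbb EY_-)^2\le2\,\mathbb E\min(1,Y_-)$. Since $Z\le\delta Y$,
$$\mathrm{TV}(P,Q)=\mathbb E(1-e^Z)_+\ge\tfrac12\min(1,\delta)\,\mathbb E\min(1,Y_-),$$
and (10) follows.

Part (a) follows from $Z=\delta Y-\Phi_h$, Theorem 6 and Taylor's theorem. Also $\mathbb EZ^2=\delta^2+O(\delta^3)$. Expanding $\mathbb Ee^Z=1$ to second order gives (b). The two $\chi^2$ divergences are $\mathbb E(e^Z-1)^2$ and $\mathbb Ee^{-Z}(e^Z-1)^2$, so (a) and Cauchy-Schwarz give (c).

By (3), $1/\Gamma(\cdot)$ is $1$-Lipschitz in total variation. This proves the first claim of (d). For the second, (a) shows that
$$2\|\sqrt P-\sqrt Q\|_2=2\|e^{Z/2}-1\|_{L^2}=\delta+O(\Gamma^{3/2}\delta^2).$$
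Scale $v$ so that the larger of its two norms is $\sqrt\delta$. Apply the last formula to the three sides of the triangle $\theta,\ \theta+h,\ \theta+h+v$. The triangle inequality gives $\big|\|v\|_{\theta+h}-\|v\|_\theta\big|\le C\Gamma^{3/2}\delta$, as required. ∎

## C Spectral Initialization

We first analyze Algorithm 2, then the embedding, and then combine the two.

### C.1 Proof of Theorem 1

**The ordering.** There are at most $n2^n$ events of the form $S\succ i$. By Hoeffding's inequality, with probability at least $1-\zeta/3$, all their corrupted frequencies are within $4\alpha$ of the truth.

The heaviest remaining item then always qualifies in Step 1, and the resulting order has $w_j\le2w_i$ for $j<i$. By (3), the restriction of $\theta$ to each $[i]$ has gap at most $2\Gamma$, because an item outside $[i]$ can be replaced by any missing item inside it. The set $S$ in Step 2.1 satisfies
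$$w_i/(2\Gamma)\le w(S)\le3w_i.\tag{11}$$
For the upper bound, a prefix that fails the test weighs at most $w_i$, and one more item adds at most $2w_i$. For the lower bound, a prefix that passes weighs at least $w_i/3$. If none passes, apply (3) to $[i-1]$.

Put $\delta=C'\sqrt{\Gamma\alpha}$ for a large constant $C'$. We show by induction that the error on $[i]$, in the Fisher norm of the true restricted model, is at most $\delta$. This is trivial for $i=1$.

**Adding an item.** Let $\hat w$ be the current weights on $[i-1]$, with choice probabilities $\hat p_R$. With $\phi(x)=x-1-\log x\ge0$, define
$$D(R)=w(R)\,\mathrm{KL}(p_R\|\hat p_R)=\min_{u>0}\sum_{j\in R}w_j\,\phi(u\hat w_j/w_j).$$
This function increases with $R$. Let $A_t$ be the race on $[i-1]$. By (1) and Lemma B.1, the current divergence is $\int\mathbb ED(A_t)\,dt\le\delta^2$.

Suppose first that $\hat f(S\succ i)$ is exact, so that $\hat w_i/w_i=\hat w(S)/w(S)$. Monotonicity, convexity of $\phi$ and (11) give
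$$D(R\cup\{i\})\le(1+2\Gamma)D(R\cup S).$$
Item $i$ is present at time $t$ with probability $e^{-w_it}$. Rescale time by $3$, and use $A_{3t}\subseteq A_t$ and (11), to get
$$\int e^{-w_it}\,\mathbb ED(A_t\cup S)\,dt\le3\int e^{-w(S)t}\,\mathbb ED(A_t\cup S)\,dt\le3\int\mathbb ED(A_t)\,dt.$$
The last step holds because the event $S\subseteq A_t$ has probability $e^{-w(S)t}$ and is independent of $A_t\cup S$. So the divergence on $[i]$ is at most $(4+6\Gamma)\delta^2$.

By Pinsker's inequality and (10), the error on $[i]$ is at most $C\Gamma^3\delta$. The inexact frequency adds at most $C\Gamma\alpha$ and rounding adds at most $\alpha$, because $\|\cdot\|_\theta\le\|\cdot\|_2$. The error after Step 2.1 is thus at most $\delta'=C\Gamma^3\delta$.

**The Newton step.** Apply Lemma B.1 at $\vartheta$, with $h=\theta-\vartheta$. For $\|v\|_\vartheta=1$, Cauchy-Schwarz and Theorem 6 give
$$\big|\mathbb E_\theta\langle v,g_\vartheta\rangle-v^\top I_\vartheta h\big|\le C\Gamma\delta'^2,\qquad\mathbb E_\theta\langle v,g_\vartheta\rangle^2\le C\Gamma.$$

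By (6), there are at most $\exp(Cn\log(n/\alpha))$ choices of an item set with gap at most $2\Gamma$ and a rounded $\vartheta$ within $\delta'$ of the truth. With probability at least $1-\zeta/3$, Fact 1 holds for the clean vectors $I_\vartheta^{-1/2}g_\vartheta(\pi_l)$ for all these choices at once. Deleting $\alpha N$ vectors from the good subset at most doubles its covariance. By Cauchy-Schwarz, it moves the mean by at most $C\sqrt{\Gamma\alpha}$.

By (6), the least nonzero eigenvalue of $I_\vartheta$ is at least $c/(n^3\Gamma^2)$. The entries of $g_\vartheta$ are at most $n$ in absolute value. Polynomially many simulations therefore make every Step 2.2 succeed, except with total probability $\zeta/3$.

Fact 2 now shows that the error after Step 2.3 is at most $C(\Gamma\delta'^2+\sqrt{\Gamma\alpha})$. This is at most $\delta$ when $C'$ is large and $\alpha\le\Gamma^{-C}$. ∎

### C.2 The Pairwise Embedding

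Following Nguyen and Zhang, we split the pairs into matchings. All pairs form a union of at most $n$ disjoint matchings, and the adjacent pairs of a ranking form two. Thus both $\nu$ and $\hat\nu$ have the form $\sum_M\lambda_M\mathbf 1_M$, with $\lambda_M\ge0$ and $\sum_M\lambda_M\le3$. Under any PL model, the comparisons within one matching are independent.

**Lemma C.1.** *We have $\mathrm{sep}\ge\Delta^2/6$ and $\Delta^2\ge\frac14e^{-2\kappa}(\mathrm{sep}-\log2)$. Let $x(\pi)=(\nu_{ij}^{1/2}\mathbf 1[i\succ j])_{i<j}$. Under every PL model and for every unit vector $v$,*
$$\mathbb P\big(|\langle v,x-\mathbb Ex\rangle|\ge t\big)\le2e^{-ct^2}.$$

*Proof.* Fix two components, and let $\Delta_e$ be the difference of their probabilities on the pair $e$. Some matching has $\sum_{e\in M}\Delta_e^2\ge\Delta^2/3$. The overlap $1-\mathrm{TV}$ is at most the Hellinger affinity of the comparisons in $M$. This is at most $\prod_{e\in M}(1-\Delta_e^2)^{1/2}\le e^{-\Delta^2/6}$.

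Next, let $h$ be the centered difference of the two utility vectors. Then $\frac1n\sum_e\Delta_e^2\ge e^{-2\kappa}\|h\|_2^2/16$. The two races have affinity $\prod_i\mathrm{sech}(h_i/2)\ge e^{-\|h\|_2^2/8}$, and the overlap is at least half the squared affinity. This gives the second inequality.

Finally, $\langle v,x\rangle=\sum_M\lambda_M\sum_{e\in M}v_e\nu_e^{-1/2}\mathbf 1_e$, where $\mathbf 1_e$ is the outcome on the pair $e$. By Hoeffding's and the triangle inequality, its centered sub-gaussian norm is at most $C\sum_M\lambda_M(\sum_{e\in M}v_e^2/\nu_e)^{1/2}\le C\sqrt3$. ∎

### C.3 Proof of Theorem 2

Let $\bar X$ be the mean of $X$ given the labels and $\hat\nu$. Its rows are the class means $\bar x_1,\dots,\bar x_K$. Put $W=X-\bar X$. Under (S), the following hold together with probability at least $1-\varepsilon/2$.

- Each class has at least $m\beta_{\min}/4$ rows, by Chernoff's inequality.
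- The class means are at least $\Delta/\sqrt2$ apart. Each squared distance is an average of independent variables in $[0,2n]$ with mean at least $\Delta^2\ge1$, so Chernoff's inequality applies again.
- $\|W\|_{\rm op}\le C\sqrt m$. Indeed, $WW^\top=\sum_M\lambda_MW_MW_M^\top$, where each of the at most $n+m$ matrices $W_M$ has independent, centered, bounded entries.

The next step is standard (Lei and Rinaldo 2015). The rank-$K$ approximation is within $2\sqrt{2K}\|W\|_{\rm op}$ of $\bar X$ in Frobenius norm. So the matrix $\tilde X$ of assigned $K$-means centers satisfies
$$\|\tilde X-\bar X\|_F^2\le CKm.\tag{12}$$
At most $CKm/\Delta^2$ rows have error at least $\Delta/3$. By (P), this is at most a fraction $\alpha$ of any class. The $K$ disjoint balls of radius $\Delta/3$ around the class means therefore contain one center each, and all other rows are clustered correctly.

Each cluster is thus a corrupted sample as in Theorem 1. Applying that theorem with $\zeta=\varepsilon/(2K)$, and then Lemma B.1(c), gives $\eta^{(0)}\in\mathcal B$.

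**The least squares estimator.** If $\Gamma\ge1+e^\kappa$, all pairwise probabilities lie in $[1/\Gamma,1-1/\Gamma]$. As in Section C.1, the cluster frequencies are within $4\alpha$ of them. The logit is $4\Gamma$-Lipschitz on the resulting interval. So the error $h$ satisfies $\|h\|_\infty\le16\Gamma\alpha\le1/2$.

By (12), both $\bar x_k$ and the average of $\bar X$ over cluster $k$ are within $C\sqrt{K/\beta_{\min}}$ of that cluster's center. The average of $W$ over the cluster has norm at most $C/\sqrt{\beta_{\min}}$. Since $\hat\nu_{ij}\ge1/n$,
$$\|h\|_2^2\le\frac{32\Gamma^2}n\sum_{i<j}\big(\hat f(i\succ j)-P_k(i\succ j)\big)^2\le\frac{C\Gamma^2K}{\beta_{\min}}\le\frac{\mathrm{sep}}{36}.$$
Now apply (2) in both directions. ∎

## D Iterative Refinement via EM

This section proves Theorem 3. We bound the errors of the E-step, show that EM enters a small ball, and then control the curvature of the likelihood on that ball. Put
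$$\rho=\Lambda e^{-\mathrm{sep}/32},\qquad\mu=\sqrt{Kn\log(m)/m},\qquad r_0=\Lambda^{-C_0},\qquad r=(\Lambda\log m)^{-C_2}.$$
We choose $C_0$, then $C_2$, then the constant in (S) and (O), each large in terms of the previous ones. The notation $x\lesssim y$ means $x\le\Lambda^{O(1)}y$, with an exponent independent of these three choices. Note that $K\le\Lambda$.

Let $U_0$ and $U$ be the closed $\mathrm{dist}$-balls around $\eta^*$ of radii $r_0$ and $r$. By Lemma B.1, $U\subseteq U_0\subseteq\mathcal B$. Write $\mathbb P_m$ for the sample average and $\mathbb E_k$ for expectation under $P_k$.

Let $Z_k=\log\big(\beta_kQ_k/(\beta_k^*P_k)\big)$. For a direction $x=(b,v^1,\dots,v^K)$ with $\sum_kb_k=0$, put
$$|x|^2=\sum_k\big(b_k^2/\beta_k^*+\beta_k^*\|v^k\|_k^2\big).$$
This Euclidean norm agrees with $\mathrm{dist}$ up to factors $\Lambda^{O(1)}$. Gradients and Hessians in $\eta$ refer to it, and dots denote derivatives along $x$.

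Let $H_\theta=-\nabla^2\log P_\theta$. Then $v^\top H_\theta v=\sum_s\mathrm{Var}_{p_{R_s}}(v)=\lim_{\lambda\to0}2\Phi_{\lambda v}/\lambda^2$. Under $P_\theta$ this has mean $\|v\|_\theta^2$, and by Theorem 6 its $p$-th moment is at most $p!\|v\|_\theta^{2p}$. Theorem 6 and Lemma B.1(c,d) therefore give, for $|x|=1$ and with norms taken under $P_k$,
$$\|\dot Z_k\|_{\psi_1}+\|\ddot Z_k\|_{\psi_1}\lesssim1\ \text{ on }U_0,\qquad\Big|1+\sum_k\beta_k^*\,\mathbb E_k\ddot Z_k\Big|\lesssim\sqrt r\ \text{ on }U.\tag{13}$$

### D.1 The E-step

A ranking from one component may have an enormous score under another. The next lemma shows that the E-step gives such rankings little weight. Put $e^k_\eta=|q_\eta^k(\pi)-\mathbf 1[z=k]|$.

**Lemma D.1.** *For $\eta\in\mathcal B$ and every set $F$ of rankings, $\mathbb E[e_\eta^k\mathbf 1_F]\le\rho P_k(F)^{1/8}$. Consequently, if $\|Y\|_{\psi_1}\le\sigma$ under $P_k$, then*
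$$\mathbb E[e^k_\eta|Y|^p]\le2\rho\,p!\,(8\sigma)^p,$$
*and $q_\eta^kY$ has $\psi_1$ norm at most $C\sigma$ under the mixture.*

*Proof.* Put $b=\mathrm{sep}/12$ and fix $j\ne k$. By Cauchy-Schwarz, $Q_j(A)\le e^{b/2}P_j(A)^{1/2}$ for every $A$, and likewise for $k$. Taking $A=\{P_j<P_k\}$ gives
$$\sum_\pi\min(Q_j,Q_k)\le Q_j(A)+Q_k(A^c)\le2e^{b/2-\mathrm{sep}/2}.$$
The same sum restricted to $F$ is also at most $e^{b/2}P_k(F)^{1/2}$, so it is at most the geometric mean of these two bounds. Since $Q_jq_\eta^k\le(2/\beta_{\min})\min(Q_j,Q_k)$,
$$\mathbb E_j[q^k_\eta\mathbf 1_F]\le e^{b/2}\Big(\sum_{\pi\in F}Q_jq_\eta^k\Big)^{1/2}\le\rho_0P_k(F)^{1/8},\qquad\rho_0=2\beta_{\min}^{-1/2}e^{-\mathrm{sep}/16}.$$
It follows that $\mathbb E_k[(1-q^k_\eta)\mathbf 1_F]\le\min(K\rho_0,P_k(F))\le\sqrt{K\rho_0}\,P_k(F)^{1/8}$. As $\rho_0+\sqrt{K\rho_0}\le\rho$, the first claim holds. The others follow by integrating tails and using $q_\eta^k\le\mathbf 1[z=k]+e^k_\eta$. ∎

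**Uniform deviations.** Every ranking has $P_k(\pi)\ge\Gamma^{-n^2}$, so $\mathrm{sep}\le n^2\log\Gamma$. On $\mathcal B$ we therefore have $Q_k(\pi)\ge P_k(\pi)^2e^{-\mathrm{sep}/12}\ge\Gamma^{-3n^2}$. Thus utilities in $\mathcal B$ have range at most $3n^2\log\Gamma$, and $\mathcal B$ is compact.

Each family of variables to which we apply (14) below is indexed by at most two points of $\mathcal B$ and a direction of norm at most one. By (6), the index ranges over a box of side $m^{O(1)}$ in dimension $O(Kn)$. The variables are $m^{O(1)}$-Lipschitz in the index, since the first three derivatives of $\log P_\theta$ are polynomially bounded in $n$. Bernstein's inequality on a net of $m^{O(Kn)}$ points then shows that, with probability at least $1-m^{-3}$,
$$\sup|\mathbb P_mY-\mathbb EY|\le C\mu\,\big(1+\sup\|Y\|_{\psi_1}\big).\tag{14}$$
We use $O(K)$ families, and assume from now on that (14) holds for all of them.

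### D.2 One Step of EM

**Lemma D.2.** *For every $\eta\in\mathcal B$, the update $\eta^+$ exists and is unique. With $\delta=\mathrm{dist}(\eta,\eta^*)$,*
$$\mathrm{dist}(\eta^+,\eta^*)\lesssim\rho\min(1,\delta)+\mu .$$

*Proof.* Let $Y=1$ or $Y=\langle v,g_{\theta^{*k}}\rangle$ with $\|v\|_k=1$. Lemma D.1 gives $|\mathbb E(q^k_\eta-q^k_{\eta^*})Y|\lesssim\rho$.

If $\eta\in U_0$, differentiate along the segment from $\eta^*$ to $\eta$. For $j\ne k$ we have $q^kq^j\le\min(e^k,e^j)$, so
$$|\dot q^k|=\Big|\sum_{j\ne k}q^kq^j(\dot Z_k-\dot Z_j)\Big|\le\sum_j\sqrt{e^ke^j}\,|\dot Z_j|.$$
Cauchy-Schwarz, (13) and Lemma D.1 improve the bound to $\rho\delta$. Since $\mathbb E[q^k_{\eta^*}Y]=\beta_k^*\mathbb E_kY$, inequality (14) gives
$$\big|\mathbb P_m[q_\eta^kY]-\beta_k^*\mathbb E_kY\big|\lesssim\rho\min(1,\delta)+\mu\tag{15}$$
throughout $\mathcal B$. Here, and from now on, the fixed factor $1/r_0$ is absorbed in $\lesssim$. The case $Y=1$ bounds the new mixing weights.

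For $\mu\le\|h\|_k\le r_0$, apply Lemma D.1 and (14) to $\Phi_h/\|h\|_k^2$, with the remainder taken at $\theta^{*k}$. By Theorem 6 and Lemma B.1(b),
$$\mathbb P_m[q_\eta^k\Phi_h]\ge\beta_k^*\|h\|_k^2/4 .$$
The M-step maximizes $\mathbb P_m[q^k_\eta(\langle h,g_{\theta^{*k}}\rangle-\Phi_h)]$, which is strictly concave and vanishes at $h=0$. By (15), it is negative on a sphere of radius $\Lambda^{O(1)}(\rho\min(1,\delta)+\mu)\le r_0$. Its maximizer lies inside that sphere. ∎

### D.3 Curvature of the Likelihood

The Hessian involves squared scores, for which a net argument would need $m\ge n^2$. The next lemma avoids this loss. Call an array $(x_l)$ *tame* if
$$\sum_l(x_l-T)_+^2\le Tn\qquad\text{with}\quad T=(\Lambda\log m)^{O(C_2)}.$$
Tameness is preserved by domination, by sums or maxima of $O(K)$ arrays, and by multiplication by $1/r$.

**Lemma D.3.** *With probability at least $1-1/m$, the following holds uniformly over $\eta\in U$, $k\in[K]$ and $\|v\|_k\le1$. The array $|\langle v,g_{\theta^k}(\pi_l)\rangle|$, restricted to those $l$ with $q_\eta^k(\pi_l)\ge m^{-10}$, is tame.*

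*Proof.* Let $\bar P_\eta=\sum_j\beta_jQ_j$ and $\bar P=\bar P_{\eta^*}$. Fix $k$, and use coordinates in which $\|\cdot\|_k$ is Euclidean. Define
$$f_l(h)=f^k_l(h)=\log\frac{P_{\theta^{*k}+h}(\pi_l)}{\bar P(\pi_l)},\qquad a_l=(-f_l(0))_+ .$$
Treating $p\ge m^{-20}$ and $p<m^{-20}$ separately gives, for $0<p\le1$,
$$p\,(e/p)^{1/\log m}\log^2(e/p)\le C(p+m^{-20})\log^2m.\tag{16}$$

*Step 1: second derivatives of $f_l$.* Let $I(R)$ be the Fisher information of $P_k$ restricted to $R$. The matrices $G_s=I(R_s)-I(R_{s+1})$ lie between $0$ and $\mathrm{Id}$ and sum to $\mathrm{Id}$. Under $P_k$, their conditional means given the past sum to $H=H_{\theta^{*k}}$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, Fact 3 with $X_s=-G_s$ gives $\mathbb E_ke^{\|H\|_{\rm op}/2}\le en$. Equivalently, $\mathbb Ee^{f_l(0)+\|H(\pi_l)\|_{\rm op}/2}\le en$. By Markov's inequality, with probability at least $1-m^{-2}$, all $l$ and $k$ satisfy
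$$\|H(\pi_l)\|_{\rm op}\le2a_l+12\log m .$$

Let $\|h\|_k\le2r$. By Jensen's inequality and (5), a choice probability $p$ at $\theta^{*k}$ becomes at most $p(e/p)^{1/\log m}$ at $\theta^{*k}+h$. By (16) and (6), the Hessian there has norm at most $C(\|H\|_{\rm op}+1)\log^2m$. So for $\|h\|_k,\|x\|_k\le r$,
$$f_l(h+x)\ge f_l(h)+\langle x,\nabla f_l(h)\rangle-\tfrac14(a_l+\log m).\tag{17}$$

*Step 2: the array $f_l(h)$ is tame for $\|h\|_k\le2r$.* We use Gaussian smoothing, as in PAC-Bayesian bounds (Catoni and Giulini 2017). Let $G$ be a standard Gaussian vector and $\lambda\le r$. Then $f_l(h)-\mathbb E_Gf_l(h+\lambda G)$ is a sum over the $n$ menus of terms
$$\mathbb E_G\log\sum_jp_je^{\lambda d_j}.$$
Here $p_j$ are the choice probabilities at $\theta^{*k}+h$, and the $d_j$ are centered Gaussian variables with $\sum_jp_jd_j=0$. By (5) and Lemma B.1(d), $d_j$ has standard deviation at most $C\sqrt\Gamma\log(e/p_j)$.

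Except with probability $m^{-30}$, all $|d_j|\le C\sqrt{\Gamma\log m}\,\log(e/p_j)$. In that case (16) gives
$$\log\sum_jp_je^{\lambda d_j}\le\lambda^2\sum_jp_jd_j^2e^{|\lambda d_j|}\le C\lambda^2\Gamma\log^3m\le\lambda^2/r^2.$$
By (6) and Cauchy-Schwarz, the exceptional event contributes at most $m^{-10}$. Hence
$$f_l(h)\le\mathbb E_Gf_l(h+\lambda G)+n\lambda^2/r^2+1.\tag{18}$$

For $S\subseteq[m]$ of size $s$, take $\lambda^2=r^2/\sqrt{ns}$. The variable $\mathbb E_G\exp\sum_{l\in S}f_l(\lambda G)$ has mean one over the sample. With probability at least $1-2Km^{-3}$, it is at most $m^{4s}$ for all $S$ and $k$. Changing measure from $N(0,\lambda^2\mathrm{Id})$ to $N(h,\lambda^2\mathrm{Id})$ and applying Jensen's inequality gives, for all $h$,
$$\sum_{l\in S}\mathbb E_Gf_l(h+\lambda G)\le\frac{\|h\|_k^2}{2\lambda^2}+4s\log m .$$
With (18), this yields $\sum_{l\in S}f_l(h)\le3\sqrt{ns}+5s\log m$. So the $s$-th largest $f_l(h)$ is at most $3\sqrt{n/s}+5\log m$, and the array is tame.

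*Step 3: the scores.* Write $h^j=\theta^j-\theta^{*j}$. For each $l$, some $j$ has $f_l^j(0)\ge0$. Adding (17) at $h=0$ for $x=\pm h^j$ gives $-f_l^j(h^j)\le f_l^j(-h^j)+\log m$. Since $\bar P_\eta\ge\beta_jQ_j$, the array $\log(\bar P/\bar P_\eta)(\pi_l)$ is tame.

Now restrict to those $l$ with $q_\eta^k(\pi_l)\ge m^{-10}$. There $Q_k\ge m^{-10}\bar P_\eta$, so $-f_l(h^k)$ is tame. Adding (17) at $h=h^k$ for $x=\pm h^k$ gives
$$a_l\le\big(2f_l(2h^k)-4f_l(h^k)+\log m\big)_+ ,$$
so $a_l$ is tame. Finally, (17) with $x=\pm rv$ gives
$$r\,|\langle v,g_{\theta^k}(\pi_l)\rangle|\le\max_\pm f_l(h^k\pm rv)-f_l(h^k)+a_l+\log m .$$
The right side is tame. ∎

Up to additive constants, the log-likelihood, the M-step objective and the labeled log-likelihood are
$$\mathcal L=\mathbb P_m\log\bar P_\eta,\qquad\mathcal Q_{\eta'}=\mathbb P_m\sum_kq_{\eta'}^kZ_k,\qquad\mathcal L^{\rm lab}=\mathbb P_mZ_z .$$

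**Lemma D.4.** *On the event of Lemma D.3, and for all $\eta'\in U$, the Hessians of these three functions are within $r^{1/4}+\sqrt\rho$ of $-\mathrm{Id}$ throughout $U$.*

*Proof.* For $\mathcal Q_{\eta'}$ and $\mathcal L^{\rm lab}$, the deviation is $\lesssim\sqrt r+\rho+\mu$, by (13), Lemma D.1 and (14).

At $\eta$, the second derivative of $\mathcal L$ along a unit direction exceeds that of $\mathcal Q_\eta$ by the average posterior variance of $\dot Z_k$. This variance is at most $2\sum_kq^k(1-q^k)\dot Z_k^2$, and $q^k(1-q^k)\le\min(q^k,e^k)$.

By (6), $|\dot Z_k|\le m^4$, so rankings with $q^k<m^{-10}$ contribute at most $m^{-2}$. Lemma D.3 then gives
$$\mathbb P_m\big[q^k(1-q^k)\dot Z_k^2\big]\le2\,\mathbb P_m\big[e^k\min(|\dot Z_k|,T)^2\big]+2Tn/m+m^{-2}.$$
By Lemma D.1 and (14), the first term is $\lesssim\rho+T^2\mu$. Under (S), both $T^2\mu$ and $Tn/m$ are at most $r$. ∎

### D.4 Proof of Theorem 3

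**Convergence.** By Lemma D.2, $\mathrm{dist}(\eta^+,\eta^*)\le\frac12r_0\min(1,\delta)+r/4$. So EM maps $\mathcal B$ into $U_0$ and $U$ into itself. Every run enters $U$ within $\lceil\log_2(2/r)\rceil\le\log_2m$ steps.

Let $\hat\eta$ maximize $\mathcal L$ on $U$. Since the M-step has a unique maximizer, an EM step strictly increases $\mathcal L$ unless it starts at a fixed point. Hence $\hat\eta$ is a fixed point. It is also stationary, because $\nabla\mathcal L(\eta)=\nabla\mathcal Q_\eta(\eta)$.

For $\eta\in U$, integrating Hessians along segments gives
$$H_1(\eta^+-\eta)=\nabla\mathcal Q_\eta(\eta)=\nabla\mathcal L(\eta)=H_2(\hat\eta-\eta).$$
By Lemma D.4, $H_1$ and $H_2$ are within $1/10$ of the identity. Therefore
$$|\eta^+-\hat\eta|=|H_1^{-1}(H_1-H_2)(\eta-\hat\eta)|\le\tfrac29|\eta-\hat\eta| .$$
This proves (a) and the uniqueness of the fixed point.

**Accuracy.** Put $u=\sqrt{n/m}$ and $\xi=\nabla\mathcal L^{\rm lab}(\eta^*)$. Both $\xi$ and $\nabla\mathcal L(\eta^*)-\xi$ are averages of independent centered vectors. The $k$-th utility block of $\xi$ satisfies
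$$\mathbb E\|\xi^k\|_k^2=\frac{n-1}{m\beta_k^*},$$
and $\mathbb E|\xi|^2\le Ku^2$. Summing Lemma D.1 over an orthonormal basis gives $\mathbb E|\nabla\mathcal L(\eta^*)-\xi|^2\lesssim\rho u^2$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
$$|\xi|\lesssim u,\qquad|\nabla\mathcal L(\eta^*)-\xi|\lesssim\sqrt\rho\,u .$$
Let $\mathcal E$ be the intersection of this event with those of (14) and Lemma D.3.

The function $\mathcal L^{\rm lab}$ is concave, and its gradient at $\eta^*$ is much smaller than $r$. By Lemma D.4, its maximizer lies in $U$. The same lemma gives
$$|\hat\eta-\eta^*-\xi|+|\eta^{\rm lab}-\eta^*-\xi|\lesssim(r^{1/4}+\sqrt\rho)\,u .$$
So both points are within $\varepsilon u/20$ of $\eta^*+\xi$ in $\mathrm{dist}$. Lemma B.1(b) and Minkowski's inequality now give (b).

**Classification.** Let $\mathbb P^*$ and $\hat{\mathbb P}$ be the laws of a fresh pair $(z,\pi)$ under $\eta^*$ and $\hat\eta$. By Lemma B.1(a), their log-likelihood ratio has $\psi_1$ norm at most $b$ under $\mathbb P^*$, for some $b\lesssim u$. For every event $F$, Hölder's inequality gives
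$$\mathbb P^*(F)\le2^b\,\hat{\mathbb P}(F)^{1-b},\qquad\hat{\mathbb P}(F)\le2^b\,\mathbb P^*(F)^{1-b}.$$
Under $\hat{\mathbb P}$, the rule of $\hat\eta$ errs no more often than the rule of $\eta^*$. Applying the two inequalities in turn gives $\mathcal R(\hat\eta)\le4^b(\mathcal R^*)^{1-2b}$, which implies (c). ∎

## E The Global Maximum Likelihood Estimate

### E.1 Proof of Theorem 4

We show that, with probability at least $1-1/m$, every $\eta$ with $\mathcal L(\eta)\ge\mathcal L(\eta^*)$ lies in $\mathcal B$ after relabeling.

**The fitted mixture is close.** In each component, shrink every difference between consecutive sorted utilities to at most $4\log m$. Each ratio $w_i/w_j$ then either does not increase or is at most $m^{-4}$. So every choice probability decreases by at most a factor $1+nm^{-4}$.

Next round the utilities to multiples of $m^{-4}$, and make the mixing weights proportional to $\lceil m^3\beta_k\rceil$. The result $\eta'$ belongs to a fixed set of $m^{O(Kn)}$ parameters, and $\bar P_\eta\le e^{1/m}\bar P_{\eta'}$ pointwise.

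For fixed $\eta'$, Markov's inequality applied to the square root of the likelihood ratio gives
$$\mathbb P\Big(\prod_l\frac{\bar P_{\eta'}(\pi_l)}{\bar P(\pi_l)}\ge e^{-1}\Big)\le\exp\Big(\frac12-\frac m2\,\mathrm{TV}(\bar P_{\eta'},\bar P)^2\Big).$$
By a union bound, with probability at least $1-1/m$, every $\eta$ under consideration has $\mathrm{TV}(\bar P_\eta,\bar P)\le C\mu$.

**Its components are close.** Use the embedding $x(\pi)$ of Lemma C.1, with class means $\bar x_k$. Let $v_{kj}$ be the unit vector from $\bar x_k$ to $\bar x_j$. Define
$$F_k=\{\pi:\langle v_{kj},x(\pi)-\bar x_k\rangle\le\Delta/3\ \text{ for all }j\ne k\},\qquad\omega=2Ke^{-c\Delta^2}+C\mu .$$
By (P) and (S), $\omega$ is below any required fixed power of $1/\Lambda$. By Lemma C.1, $P_k(F_k)\ge1-\omega$. The statistic $\langle v_{kj},x\rangle$ differs by at least $\Delta/3$ between $F_k$ and $F_j$. So, by the same lemma, no PL model gives mass above $\omega$ to two of these sets.

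Since $\bar P_\eta(F_k)>\omega$, each $F_k$ receives mass above $\omega$ from some fitted component. These $K$ components are distinct. After relabeling, $Q_j(F_k)\le\omega$ for $j\ne k$. Hence
$$|\beta_kQ_k(F)-\beta_k^*P_k(F)|\le3\omega\qquad\text{for all }F\subseteq F_k.$$
Taking $F=F_k$ gives $\beta_k\ge\beta_k^*-4\omega$ for all $k$, and so $|\beta_k-\beta_k^*|\le4K\omega$. Intersecting an arbitrary event with $F_k$ then gives $\mathrm{TV}(P_k,Q_k)\lesssim\omega$. By (10), $\eta\in U_0\subseteq\mathcal B$.

**Identifying the maximizer.** Since $\mathcal B$ is compact, the likelihood attains its supremum. Any maximizer, once relabeled, lies in $\mathcal B$ and is a fixed point of EM. By Theorem 3 it equals $\hat\eta$. Theorem 2 and Theorem 3(a) give the convergence of Algorithm 3. ∎

### E.2 Proof of Corollary 5

Split the pairs into $n-1$ or $n$ matchings, each missing at most one item. Each matching has at least $(L-1)/2$ pairs that meet $[L]$. For two fixed components, the squared differences $\Delta_e^2$ on these pairs are independent, lie in $[0,1]$, and have mean at least $c$. Hence
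$$\mathbb E\exp\Big(-\sum_{e\in M}\Delta_e^2\Big)\le e^{-cL}.$$
By Jensen's inequality, the same bound holds for the average of these sums over the matchings. Markov's inequality gives $\Delta^2\ge cL$, except with probability $K^2e^{-cL}\le\varepsilon/2$.

Except with probability $\varepsilon/2$, we also have $\kappa\le\kappa_0=2\sqrt{2\log(4KL/\varepsilon)}$. Take $\Gamma=1+e^{\kappa_0}$. Any fixed power of $\Gamma$ is $O((KL/\varepsilon)^{1/8})$, so the assumption on $L$ implies (P). The assumption on $m$ implies (S). ∎
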